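\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{cond}{Condition}
\newtheorem{rmk}{Remark}
\newtheorem{lm}{Lemma}
\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\he}{\widehat{\eta}}

\begin{document}
\title{Unknown covariance blocks: sharp recovery thresholds and minimax estimation of the Shapley effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ observations of a Gaussian vector of dimension $p$, whose covariance matrix has unknown diagonal blocks of size at most $m$. We determine the minimax probability of missing the block structure within a factor $21$, for all $n$, $p$ and $m$. When $p\to\infty$ and $\log p=o(n)$, the critical correlation for finding the blocks is $(2+\sqrt2)\sqrt{\log p/n}$. For bounded and well-conditioned blocks, the rates available with a known structure are reached earlier, at the sharp threshold $\sqrt{2\log p/n}$. We then turn to the Shapley effects of a given linear model. We prove that their minimax $\ell_1$ risk is of order $\min(1,\sqrt{m\log(ep/m)/n})$, with no assumption on the dimension, the block sizes, the eigenvalues, the correlations or the size of the coefficients. The estimator does not use $m$. We also obtain the minimax rate when the coefficients are learned from noisy outputs and $p/n$ stays below one.
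\end{abstract}

\section{Introduction}

Global sensitivity analysis divides the variance of an output $Y$ among inputs $X_1,\dots,X_p$. The Shapley effects \cite{owen} do so with nonnegative shares of sum one, even for dependent inputs. For a linear model with Gaussian inputs, they are explicit functions of the coefficients $\beta$ and of the covariance matrix $\Sigma$ \cite{owenprieur}, and they can be computed block by block when $\Sigma$ is block-diagonal \cite{groups}. If only a sample is available, the blocks have to be learned as well.

This problem was studied by Broto, Bachoc, Clouvel and Martinez \cite{bbcm}, following work of Devijver and Gallopin \cite{dg} on block selection. They assume that $p/n\to y\in\,]0,1[$, that the eigenvalues of $\Sigma$ stay away from $0$ and $\infty$, that the blocks have bounded size, and that splitting a block always removes a covariance of order at least $n^{-1/4}$. They show that the blocks are found with probability tending to one (their Propositions 2 and 7). They deduce the rate $1/n$ for the squared Frobenius error divided by $p$ (Proposition 9). If moreover all the $|\beta_j|$ are of order one, they estimate the Shapley effects with $\ell_1$ error $o_p(\log(n)^\gamma/\sqrt n)$ for all $\gamma>1/2$ (Proposition 17). They leave the case $p/n\to\infty$ open.\bigskip

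Several neighbouring problems are well understood. Thresholding estimates a sparse covariance matrix when $\log p=o(n)$ \cite{bl}, and it recovers the entries of order $\sqrt{\log p/n}$ \cite{cailiu}. So this order of magnitude is not new, and we are concerned with exact conditions. In the Gaussian sequence model, \cite{bnst} gives nonasymptotic selection bounds and a sharp threshold which, like ours, is a sum of two terms. Sharp thresholds are also known for matching two Gaussian databases \cite{dck} or several of them \cite{wanghu}. There, each group is known to contain one element of each database. For two databases, the critical correlation is $2\sqrt{\log p/n}$ in our notation. Finally, \cite{ks} obtains minimax $\ell_1$ rates for Shapley values with a binary response and a known input distribution. Here, the input distribution is the main unknown.\bigskip

We sharpen each of the three conclusions of \cite{bbcm}, and we prove matching lower bounds. First, we compute the minimax probability of missing the blocks up to a factor $21$, at finite sample size (Proposition \ref{p:exact}). This gives a necessary and sufficient condition for recovery in every regime, including $p/n\to\infty$, without any bound on the eigenvalues or on the block sizes. Second, we show that the rate $1/n$ for the covariance matrix does not require finding all the blocks, and we locate the lower threshold at which it appears (Proposition \ref{p:frob}).

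Third, we remove all five assumptions from the estimation of the Shapley effects (Propositions \ref{p:upper} and \ref{p:minimax}). For a given $\beta$ and blocks of size at most $m$, the minimax rate is $\sqrt{m\log(ep/m)/n}$. The proof combines a deviation inequality for the Shapley effects, free of any condition number, with a comparison of partitions that we borrow from Lepski \cite{lepski}. Under the assumptions of \cite{bbcm}, we obtain the rate $1/\sqrt n$ with no logarithm (Proposition \ref{p:fast}).\bigskip

Section \ref{s:cov} treats the block structure and the covariance matrix. Section \ref{s:shap} treats the Shapley effects, and Section \ref{s:concl} concludes. The appendix contains the proofs.

\section{Estimation of the blocks and of the covariance matrix}\label{s:cov}

\subsection{Problem and notation}

Let $X^{(1)},\dots,X^{(n)}$ be i.i.d.\ with distribution $\cN(\mu,\Sigma)$, where $\mu\in\R^p$ and the positive definite matrix $\Sigma=(\sigma_{ij})$ are unknown. Throughout, $n\ge3$, $p\ge4$, $2\le m\le p$, and
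$$
N:=n-1,\qquad \ell:=\sqrt{\log p/n},\qquad D_k:=k\log(ep/k)\quad\text{for }k\in[1:p].
$$
Note that $D_k\ge k$ and that $D_k$ increases with $k$. Let $S=(s_{ij})$ be the unbiased empirical covariance matrix. Let $C$ and $\widehat C$ be the correlation matrices associated with $\Sigma$ and $S$.

For partitions $B,B'$ of $[1:p]$, we write $B\le B'$ if $B$ is finer than $B'$, and $B\wedge B'$ for their coarsest common refinement. The size of the largest group of $B$ is $m(B)$, and $\cP(k):=\{B:m(B)\le k\}$. The matrix $\Gamma_B$ is obtained from $\Gamma$ by setting to zero the entries that join two different groups of $B$. For a set $A\subset[1:p]$, $\Gamma_A$ is the principal submatrix. Let $B^*$ be the finest partition such that $\Sigma=\Sigma_{B^*}$, and let $m^*:=m(B^*)$. We shall often use the identity
\begin{equation}\label{e:meet}
\Sigma_{B\wedge B^*}=\Sigma_B\qquad\text{for every partition }B.
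\end{equation}

As in Condition 4 of \cite{bbcm}, but on the scale of correlations, we measure how well the blocks hold together by
$$
\rho(\Sigma):=\min_{B<B^*}\|C-C_B\|_{\max},
$$
where $\|\cdot\|_{\max}$ is the largest absolute entry, and $\rho(\Sigma):=1$ if $\Sigma$ is diagonal. Thus $\rho(\Sigma)\ge\rho$ means that each group of $B^*$ is connected by pairs $\{i,j\}$ with $|C_{ij}|\ge\rho$. We let
$$
\cS(m,\rho):=\{\Sigma:\ m^*\le m,\ \rho(\Sigma)\ge\rho\}.
$$

Following \cite{dg,bbcm}, let $B_t$ be the partition into connected components of the graph with edges $\{i,j\}$ such that $|\widehat C_{ij}|>t$. Given $\widehat C$, it costs $O(p^2)$ operations. Under $\PP_\rho$, let $r$ be the empirical correlation of $n$ i.i.d.\ Gaussian pairs with correlation $\rho$. We define two thresholds $t_1<t_2$, which depend only on $n$ and $p$, by
$$
\PP_0(|r|>t_k)=p^{-k}(\log p)^{-2},\qquad k=1,2.
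$$

\subsection{Recovery of the block structure}

For $\rho\in\,]0,1[$, consider the minimax probability of error and a quantity that involves a single correlation coefficient:
\begin{align*}
\mathcal R(m,\rho)&:=\inf_{\check B}\ \sup_{\mu\in\R^p,\ \Sigma\in\cS(m,\rho)}\PP(\check B\ne B^*),\\
\psi(\rho)&:=\min_{t\in[0,1]}\left\{p^2\,\PP_0(|r|>t)+p\,\PP_\rho(|r|\le t)\right\}.
\end{align*}
The infimum is over all estimators, which may use $m$ and $\rho$.

\begin{prop}\label{p:exact}
For all $n$, $p$, $m$ and $\rho$,
$$
\frac{\psi(\rho)}{20+\psi(\rho)}\le\mathcal R(m,\rho)\le\psi(\rho).
$$
The upper bound holds for $B_t$, where $t$ is a minimizer in the definition of $\psi(\rho)$.
\end{prop}

Hence no procedure, whatever its cost, can divide the worst-case error probability of thresholding by more than $21$. Along any sequence of parameters, the blocks can be found consistently if and only if $\psi(\rho)\to0$. The next result makes this condition explicit.

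\begin{coro}\label{c:exact}
Let $n,p\to\infty$ at arbitrary relative speeds, fix $\varepsilon\in\,]0,1[$ and let $z_k:=\arcosh(p^{k/n})$.
\begin{itemize}
\item[(i)] If $\artanh\rho\ge(1+\varepsilon)(z_1+z_2)$, then $\PP(B_{t_2}=B^*)\to1$ uniformly on $\cS(p,\rho)$.
\item[(ii)] If $\artanh\rho\le(1-\varepsilon)(z_1+z_2)$, then $\mathcal R(2,\rho)\to1$.
\item[(iii)] If $\log p=o(n)$, then $z_1+z_2\sim(2+\sqrt2)\ell$, and (ii) remains true when the supremum is restricted to $\mu=0$ and to matrices with unit diagonal and eigenvalues in $[1/2,2]$.
\end{itemize}
\end{coro}

\subsection{Convergence of the covariance estimators}

\subsubsection{Assumptions}

The following conditions are in force only where they are mentioned.

\begin{cond}\label{c1}
$p\to\infty$ and $\log p=o(n)$.
\end{cond}
\begin{cond}\label{c2}
The spectrum of $\Sigma$ lies in a fixed interval $[\lambda_{\inf},\lambda_{\sup}]\subset\,]0,\infty[$.
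\end{cond}
\begin{cond}\label{c3}
$m^*\le m$, where $m$ is fixed and known.
\end{cond}

\subsubsection{The threshold for the parametric rate}

Let $\hB$ be the partition obtained from $B_{t_1}$ by keeping its groups of size at most $m$ and splitting the other ones according to $B_{t_2}$. Its cost is again $O(p^2)$.

\begin{prop}\label{p:frob}
Assume Conditions \ref{c1} to \ref{c3} and fix $a>0$.
\begin{itemize}
\item[(i)] We have $\frac1p\|S_{\hB}-\Sigma\|_F^2=O_p(\log p/n)$.
\item[(ii)] If $a>\sqrt2$ and $\rho(\Sigma)\ge a\ell$, then
$$
\tfrac1p\|S_{\hB}-S_{B^*}\|_F^2=o_p(1/n)\qquad\text{and}\qquad\tfrac1p\|S_{\hB}-\Sigma\|_F^2=O_p(1/n).
$$
\item[(iii)] If $a<\sqrt2$ and $n$ is large enough, then for every estimator $\check\Sigma$ there is $\Sigma\in\cS(2,a\ell)$, with eigenvalues in $[1/2,2]$, such that
$$
\PP\left(\frac1p\|\check\Sigma-\Sigma\|_F^2\ge\frac{\log p}{256\,n}\right)\ge\frac17.
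$$
\end{itemize}
\end{prop}

Part (i) is the usual rate of thresholding \cite{bl}. We include it to show that (iii) is tight. For $\sqrt2<a<2+\sqrt2$, no estimator finds $B^*$ uniformly on $\cS(m,a\ell)$, and yet $S_{\hB}$ agrees with $S_{B^*}$ to first order.

\subsubsection{Estimation without the assumptions}

For an ill-conditioned $\Sigma$, we measure errors with the Thompson metric
$$
d(\Gamma,\Gamma'):=\min\{t\ge0:\ e^{-t}\Gamma\preceq\Gamma'\preceq e^t\Gamma\},
$$
where $\preceq$ is the order of symmetric matrices. By \eqref{e:meet}, refining a partition by $B^*$ should have little effect on the estimate. As in \cite{lepski}, where this idea is used for densities, we define
$$
H_k(B):=\max_{B'\in\cP(k)}d(S_{B\wedge B'},S_{B'}).
$$

\begin{prop}\label{p:thompson}
Let $k\in[m^*:p]$ and $x>0$ be such that $\delta:=9\sqrt{(D_k+x)/N}\le1$. With probability at least $1-2e^{-x}$, we have $H_k(B^*)\le2\delta$ and, for all $B\in\cP(k)$,
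$$
\max\{d(S_B,\Sigma),\ d(S_{B\wedge B^*},\Sigma)\}\le H_k(B)+3\delta.
$$
On this event, any minimizer $B$ of $H_k$ on $\cP(k)$ satisfies $d(S_B,\Sigma)\le5\delta$.
\end{prop}

\section{Application to the Shapley effects}\label{s:shap}

\subsection{The Shapley effects}

Let $X\sim\cN(\mu,\Sigma)$ and $Y=\beta_0+\beta^TX$ with $\beta\ne0$. For an ordering $\pi$ of the inputs, let $\pi_{<i}$ be the set of the indices that precede $i$. Writing $\E_\pi$ for the average over all orderings, we set
$$
\phi_i(\Sigma,\beta):=\E_\pi\left[\V\big(\E(Y|X_{\pi_{<i}\cup\{i\}})\big)-\V\big(\E(Y|X_{\pi_{<i}})\big)\right].
$$
These numbers are nonnegative, with sum $\|\beta\|_\Sigma^2:=\beta^T\Sigma\beta$. The vector of the Shapley effects is
$$
\eta=\eta(\Sigma,\beta):=\phi(\Sigma,\beta)/\|\beta\|_\Sigma^2.
$$
By convention, $\eta(\Gamma,b):=(1/p,\dots,1/p)$ if $b=0$ or if $\Gamma$ is singular.

Let $\hb$ be any estimator of $\beta$, possibly computed from the same sample as $S$. We write
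$$
\Delta:=\|\hb-\beta\|_\Sigma/\|\beta\|_\Sigma,\qquad \he(B):=\eta(S_B,\hb).
$$
If $\beta$ is known, we take $\hb=\beta$, so that $\Delta=0$. In the \emph{noisy model} of \cite{bbcm}, we also observe $\tilde Y^{(l)}=\beta_0+\beta^TX^{(l)}+\varepsilon^{(l)}$, with i.i.d.\ $\cN(0,\sigma^2)$ errors independent of the inputs. Given the inputs, the least squares estimator has distribution $\cN(\beta,\sigma^2(NS)^{-1})$. The mean of the inverse Wishart distribution then gives, for $n>p+2$,
\begin{equation}\label{e:ols}
\E\Delta^2=\frac{\sigma^2}{\beta^T\Sigma\beta}\,\frac{p}{n-p-2}.
\end{equation}

\subsection{Minimax estimation in any dimension}

We select a partition in two steps. Let $k_0$ be the largest $k\in[1:p]$ such that $D_k\le N/648$. The first step keeps the partitions in
$$
\mathcal F:=\{B\in\cP(k_0):\ H_{k_0}(B)\le1\}.
$$
The second step is a Goldenshluger--Lepski rule \cite{gl,lepski}, applied directly to the Shapley effects. With $\pen(B):=24\sqrt{D_{m(B)}/N}$, let $\tilde B$ minimize on $\mathcal F$ the criterion
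$$
G(B):=\max_{B'\in\mathcal F}\Big\{\|\he(B\wedge B')-\he(B')\|_1-2\pen(B')\Big\}+2\pen(B).
$$
We set $\tilde\eta:=\he(\tilde B)$. If $k_0$ does not exist or if $\mathcal F$ is empty, we set $\tilde\eta:=(1/p,\dots,1/p)$. No unknown quantity enters this construction.

\begin{prop}\label{p:upper}
There is a universal constant $K$ such that, for all $n$, $p$, $\mu$, $\Sigma$, $\beta\neq0$ and $\hb$,
$$
\E\sum_{i=1}^p|\tilde\eta_i-\eta_i|\le K\left(\sqrt{\frac{m^*\log(ep/m^*)}{n}}+\E\Delta\right).
$$
\end{prop}

The next proposition shows that this bound is optimal in the two observation models.

\begin{prop}\label{p:minimax}
Consider the minimax risk $\inf_{\check\eta}\sup\E\|\check\eta-\eta\|_1$, where the supremum is over all parameters with $m^*\le m$.
\begin{itemize}
\item[(i)] If $\beta$ is known, this risk is, up to universal constants,
$$
\min\left(1,\sqrt{\frac{m\log(ep/m)}{n}}\right).
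$$
\item[(ii)] Consider the noisy model, with $\beta$ unknown and $\sigma^2\le\kappa^2\beta^T\Sigma\beta$ for a given $\kappa\ge0$. If $p+2\le yn$ with $y<1$, the risk is, up to constants depending only on $y$,
$$
\min\left(1,\sqrt{\frac{m\log(ep/m)+\kappa^2p}{n}}\right).
$$
\end{itemize}
Both rates are attained by $\tilde\eta$. Both lower bounds remain true if the eigenvalues of $\Sigma$ and the coefficients $\beta_j$ are restricted to $[1/4,2]$.
\end{prop}

For known $\beta$, uniformly consistent estimation is therefore possible if and only if $m\log(ep/m)=o(n)$. Ill-conditioning has no effect on the rate.

\begin{rmk}
If $B^*$ and $\beta$ are known, the risk of $\eta(S_{B^*},\beta)$ is at most $10\sqrt{m/N}$, by \eqref{e:norm} and \eqref{e:oracle} below. So, as long as $D_m\le n$, not knowing the blocks multiplies the minimax risk by a factor of order at least $\sqrt{\log(ep/m)}$.
\end{rmk}

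\subsection{The parametric rate with reduced cost}

The estimator $\tilde\eta$ requires a search over partitions. We now give cases where thresholding suffices. Here $O_p(v+\Delta)$ stands for $(v+\Delta)\,O_p(1)$.

\begin{prop}\label{p:fast}
Assume Condition \ref{c1} and fix $a>0$. In (i) and (ii), $\beta\ne0$ is arbitrary.
\begin{itemize}
\item[(i)] If $a>2+\sqrt2$, $\rho(\Sigma)\ge a\ell$ and $m^*=o(n)$, then
$$
\|\he(B_{t_2})-\eta\|_1=O_p\big(\sqrt{m^*/n}+\Delta\big).
$$
\item[(ii)] Under Conditions \ref{c2} and \ref{c3}, $\|\he(\hB)-\eta\|_1=O_p(\ell+\Delta)$. If moreover $a>\sqrt2$ and $\rho(\Sigma)\ge a\ell$, then
$$
\|\he(\hB)-\eta\|_1=O_p\big(1/\sqrt n+\Delta\big).
$$
\item[(iii)] Let $\beta=(1,\dots,1)^T$ be known. If $a<\sqrt2$ and $n$ is large enough, then for every estimator $\check\eta$ there is $\Sigma\in\cS(2,a\ell)$, with eigenvalues in $[1/2,2]$, such that $\PP(\|\check\eta-\eta\|_1\ge\ell/1024)\ge1/7$.
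\end{itemize}
\end{prop}

Under the assumptions of Proposition 17 of \cite{bbcm}, $\rho(\Sigma)/\ell\to\infty$, $m^*$ and $\sigma$ are bounded, and $\beta^T\Sigma\beta$ is of order $p$. Then (i) and \eqref{e:ols} give the error $O_p(1/\sqrt n)$. By (ii) and (iii), the separation $n^{-1/4}$ assumed there can be lowered to $a\ell$ for every $a>\sqrt2$, and for no $a<\sqrt2$, while keeping this rate.

\section{Conclusion}\label{s:concl}

Unknown covariance blocks give rise to two sharp thresholds. Finding all the blocks requires correlations of size $(2+\sqrt2)\sqrt{\log p/n}$. With bounded and well-conditioned blocks, the parametric rates for $\Sigma$ and for the Shapley effects require only $\sqrt{2\log p/n}$. With no assumption other than the block structure, the Shapley effects of a given linear model have minimax rate $\sqrt{m\log(ep/m)/n}$.

Our estimator for this last rate is not computable in polynomial time. We do not know whether the rate can be reached with a polynomial-time selection of the partition when $m$ grows.

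\section*{Appendix}

\textbf{Notation}

The positive constants $c$ and $K$ may change from line to line. They are universal, except under Conditions \ref{c2} and \ref{c3}, where they may depend on $\lambda_{\inf}$, $\lambda_{\sup}$ and $m$. The Euclidean norm is $\|\cdot\|$.

We use the following bound \cite[Theorem II.13]{ds}. For $j\le N$, the singular values of an $N\times j$ standard Gaussian matrix are all within $\sqrt j+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$. For $0\le\delta\le1$ we have $e^{-\delta}\le(1-\delta/3)^2$ and $(1+\delta/3)^2\le e^\delta$. Hence
\begin{equation}\label{e:ds}
\PP\big(d(S_A,\Sigma_A)>\delta\big)\le2e^{-t^2/2}\quad\text{whenever}\quad3(\sqrt{|A|}+t)/\sqrt N\le\delta\le1.
\end{equation}

For $x,x'\in\R^n$, let $\Lambda_\tau(x,x')$ be the likelihood ratio of $n$ standard Gaussian pairs with correlation $\tau$ with respect to $n$ uncorrelated pairs. It integrates to one in each argument against $\cN(0,I_n)$, and its second moment under independence is $(1-\tau^2)^{-n}$. Diagonalizing the $2\times2$ covariance matrix shows that, under correlation $\tau$,
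\begin{equation}\label{e:llr}
\log\Lambda_\tau=-\frac n2\log(1-\tau^2)+\tau\sum_{l=1}^n\frac{U_l^2-V_l^2}{2},
\end{equation}
where the $U_l,V_l$ are i.i.d.\ $\cN(0,1)$. The summands have mean $0$ and variance $1$.
\bigskip

\noindent\textbf{Proof of Proposition \ref{p:exact}}

A matching is a set of disjoint pairs of $[1:p]$, possibly empty. We identify it with a partition into pairs and singletons.

\begin{lm}\label{l:match}
Let $\nu$ be a probability measure, and let $\Lambda>0$ be symmetric with $\int\Lambda(x,x')\nu(dx')=1$ for all $x$. Draw a matching $M$ with probability proportional to $p^{-|M|}$, and then $(x_1,\dots,x_p)$ with density $\prod_{\{i,j\}\in M}\Lambda(x_i,x_j)$ with respect to $\nu^{\otimes p}$. Let $\psi_\Lambda:=p\iint\min(p,\Lambda)\,d\nu\,d\nu$. Then every estimator $\check M$, randomized or not, satisfies
$$
\PP(\check M\ne M)\ge\psi_\Lambda/(20+\psi_\Lambda).
$$
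\end{lm}

\begin{proof}
The Bayes rule is a deterministic matching, so we may assume the same of $\check M$. Let $w_{ij}:=\Lambda(x_i,x_j)/p$. The joint density $f(M,x)$ is proportional to $\prod_{\{i,j\}\in M}w_{ij}$. Call a pair free if neither of its elements is covered by $M$, and let
$$
T_M:=\sum_{\{i,j\}\in M}\min(1,w_{ij}^{-1})+\sum_{\{i,j\}\text{ free}}\min(1,w_{ij}).
$$
Deleting one pair of $M$ or adding one free pair produces distinct matchings. Thus $\sum_{M'\ne M}f(M',x)\ge f(M,x)T_M(x)$. Taking $M=\check M(x)$ and integrating, we get
\begin{equation}\label{e:switch}
\alpha:=\PP(\check M\ne M)\ge\E\big[T_M\mathbf 1_{\check M=M}\big].
\end{equation}

Condition on $M$ and let $s:=p-2|M|$. The terms of the first sum have mean $\psi_\Lambda/p$, and those of the second have mean $\psi_\Lambda/p^2$. Since $s(p+1-s)\le(p+1)^2/4\le p^2/2$, the conditional mean of $T_M$ is
$$
a_M=\psi_\Lambda\left(\frac{p-s}{2p}+\frac{s(s-1)}{2p^2}\right)=\psi_\Lambda\frac{p^2-s(p+1-s)}{2p^2}\ge\frac{\psi_\Lambda}4.
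$$
All the terms lie in $[0,1]$. Two of them are independent, unless they come from free pairs with a common element. In that case, let $g(x):=\int\min(1,\Lambda(x,x')/p)\nu(dx')\le1/p$. The product of the two terms has mean $\int g^2d\nu\le\psi_\Lambda/p^3$. A free pair meets at most $2p$ others, so $\V(T_M|M)\le3a_M$.

Let $\alpha_M:=\PP(\check M\neq M|M)$. The Cauchy--Schwarz inequality for the covariance gives
$$
\E\big[T_M\mathbf 1_{\check M=M}\,|\,M\big]\ge a_M(1-\alpha_M)-\sqrt{3a_M\alpha_M(1-\alpha_M)}\ge\frac{a_M}2(1-\alpha_M)-\frac32\alpha_M.
$$
With \eqref{e:switch}, this yields $\alpha\ge\psi_\Lambda(1-\alpha)/8-3\alpha/2$, which is the claim.
\end{proof}

We now prove Proposition \ref{p:exact}.

\begin{proof}
\underline{Step 1: upper bound.} Regressing one variable on the other shows that, under $\PP_\rho$, $r^2/(1-r^2)$ is distributed as $(U+R\rho/\sqrt{1-\rho^2})^2/Q$, with independent $U\sim\cN(0,1)$, $R\sim\chi_N$ and $Q\sim\chi^2_{N-1}$. Hence $|r|$ is stochastically increasing in $|\rho|$.

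Let $\Sigma\in\cS(m,\rho)$. In each group of $B^*$, choose a spanning tree whose edges satisfy $|C_{ij}|\ge\rho$. We have $B_t=B^*$ as soon as $|\widehat C_{ij}|>t$ on these edges, of which there are fewer than $p$, and $|\widehat C_{ij}|\le t$ between groups. Therefore
\begin{equation}\label{e:union}
\PP(B_t\ne B^*)\le p^2\,\PP_0(|r|>t)+p\,\PP_\rho(|r|\le t).
\end{equation}

\underline{Step 2: removal of the means and variances.} This is a Hunt--Stein argument. Draw $M$ as in Lemma \ref{l:match}. Let $C$ have entries $\pm\rho$ on the pairs of $M$, with independent fair signs, and zeros elsewhere off the diagonal. Independently, draw $v$ uniformly on $[-a,a]^p$ and $\mu\sim\cN(0,b^2I_p)$. Set $\sigma_{ij}:=e^{v_i+v_j}C_{ij}$. Then $\Sigma\in\cS(2,\rho)$ and $B^*=M$.

By Helmert's transformation, the sample is equivalent to the empirical mean $\overline X$ and vectors $e^{v_i}y_i\in\R^N$, where the matrix $(y_1,\dots,y_p)$ has i.i.d.\ $\cN(0,C)$ rows. With $u_i:=y_i/\|y_i\|$, we have $\widehat C_{ij}=\langle u_i,u_j\rangle$, and the data are equivalent to
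$$
\big(u,\ v+(\log\|y_i\|)_i,\ \mu+(\overline X-\mu)\big).
$$
Here $\mu$ is independent of $(M,y,v,\overline X-\mu)$, and $v$ is independent of $(M,y)$. The total variation distance between the law of $\mu$ and a fixed translate tends to $0$ as $b\to\infty$. The same holds for $v$ as $a\to\infty$. Let $b\to\infty$ and then $a\to\infty$. By dominated convergence, the distance between the joint law of $M$ and the data and the law of $(M,u,v,\mu)$ tends to $0$. As $(v,\mu)$ is independent of $(M,u)$, $\mathcal R(m,\rho)$ is at least the Bayes error for estimating $M$ from $u$.

\underline{Step 3: the law of the directions.} Let $\nu$ be uniform on the unit sphere of $\R^N$. Write the Gaussian density of a matched pair in polar coordinates, integrate out the radii and average over the sign. The density of $(u_i,u_j)$ with respect to $\nu\otimes\nu$ is then
$$
\Lambda(u_i,u_j)\propto\E\cosh\big(\rho\langle u_i,u_j\rangle RR'\big),
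$$
where $R,R'$ are independent $\chi_N$ variables. By rotation invariance, Lemma \ref{l:match} applies. The function $\Lambda$ increases with $|\langle u_i,u_j\rangle|$, so $\{\Lambda>p\}=\{|\langle u_i,u_j\rangle|>t\}$ for some $t\in[0,1]$. Thus
$$
\psi_\Lambda=p^2\,\PP_0(|r|>t)+p\,\PP_\rho(|r|\le t)\ge\psi(\rho).\qedhere
$$
\end{proof}
\bigskip

\noindent\textbf{Proof of Corollary \ref{c:exact}}

\begin{lm}\label{l:tail}
Let $\rho\in[0,1[$, $\zeta:=\artanh\rho$ and $W:=\artanh r-\zeta$. For all $x\ge0$,
\begin{align*}
\PP_\rho(|W|\ge x)&\le K(\cosh x)^{-(n-2)},\\
\PP_\rho(x\le-W\le x+n^{-1/2})&\ge c\,\big(\cosh(x+n^{-1/2})\big)^{-n}.
\end{align*}
\end{lm}

\begin{proof}
By \cite{hotelling}, the density of $r$ is
$$
\frac{(n-2)\Gamma(n-1)}{\sqrt{2\pi}\,\Gamma(n-\frac12)}\,\frac{(1-\rho^2)^{\frac{n-1}2}(1-r^2)^{\frac{n-4}2}}{(1-\rho r)^{n-\frac32}}\ {}_2F_1\left(\tfrac12,\tfrac12;n-\tfrac12;\tfrac{1+\rho r}2\right).
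$$
The first factor is of order $\sqrt n$. The last one lies between $1$ and ${}_2F_1(\frac12,\frac12;\frac52;1)<\infty$. After the change of variables $r=\tanh(\zeta+w)$, the density of $W$ is within universal constant factors of
$$
\sqrt n\left(\frac{\cosh(\zeta+w)}{\cosh\zeta}\right)^{1/2}(\cosh w)^{-(n-3/2)}.
$$
The case $\zeta=0$ shows that $\sqrt n\int(\cosh w)^{-(n-2)}dw\le K$. Since $\cosh(s+s')\le2\cosh s\cosh s'$, the density lies between $c\sqrt n(\cosh w)^{-(n-1)}$ and $K\sqrt n(\cosh w)^{-(n-2)}$. The second claim follows. For the first one, use $\cosh(x+w)\ge\cosh x\cosh w$ for $w\ge0$, and integrate.
\end{proof}

We now prove Corollary \ref{c:exact}.

\begin{proof}
The function $\log\cosh$ is convex and vanishes at $0$. So $(\cosh(bz_k))^n$ is at least $p^{kb}$ for $b\ge1$, and at most $p^{kb}$ for $0\le b\le1$. Moreover $z_k\ge\sqrt{2k}\,\ell$, so that $n^{-1/2}=o(z_k)$.

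(i) By Lemma \ref{l:tail}, for $n,p$ large enough and any correlation,
$$
\PP\big(|W|\ge(1+\varepsilon)z_k\big)\le p^{-k(1+\varepsilon/2)}.
$$
With a zero correlation, this shows that, for every fixed $\varepsilon>0$, eventually
\begin{equation}\label{e:tk}
\artanh t_k\le(1+\varepsilon)z_k,\qquad k=1,2.
\end{equation}
Under $\PP_\rho$, the event $|r|\le t_2$ then implies $W\le-(1+\varepsilon)z_1$. By \eqref{e:union}, $\PP(B_{t_2}\ne B^*)\le(\log p)^{-2}+p^{-\varepsilon/2}$.

(ii) The classes $\cS(2,\rho)$ decrease with $\rho$, so we may assume $\zeta=(1-\varepsilon)(z_1+z_2)$. Let $n,p$ be large. If $\artanh t\le(1-\varepsilon)z_2$, Lemma \ref{l:tail} with $x=(1-\varepsilon)z_2$ gives $\PP_0(|r|>t)\ge cp^{-2+\varepsilon}$. Otherwise, take $x=(1-\varepsilon)z_1$. The event $x\le-W\le x+n^{-1/2}$ implies $0\le r\le t$, so $\PP_\rho(|r|\le t)\ge cp^{-1+\varepsilon/2}$. Hence $\psi(\rho)\ge cp^{\varepsilon/2}$, and Proposition \ref{p:exact} concludes.

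(iii) If $\log p=o(n)$, then $z_k\sim\sqrt{2k}\,\ell$. We may assume $\rho=a\ell$ with $2<a<2+\sqrt2$. Apply Lemma \ref{l:match} with $\nu=\cN(0,I_n)$ and $\Lambda=\Lambda_\rho$. The corresponding matrices have unit diagonal and eigenvalues in $[1-\rho,1+\rho]$. By \eqref{e:llr}, $\Lambda_\rho\le p$ if and only if the sum in that equation is at most $-(b+o(1))\sqrt{n\log p}$, where $b:=a/2-1/a\in\,]0,\sqrt2[$.

Consider $n$ i.i.d.\ standardized variables whose law is fixed and has a finite Laplace transform near $0$. If $1\ll x_n\ll\sqrt n$, their sum is below $-x_n\sqrt n$ with probability $e^{-(1+o(1))x_n^2/2}$ \cite[Theorem 3.7.1]{dz}. Therefore
$$
\psi_\Lambda\ge p\,\PP_\rho(\Lambda_\rho\le p)=p^{1-b^2/2+o(1)}\longrightarrow\infty.\qedhere
$$
\end{proof}
\bigskip

\noindent\textbf{Proof of Proposition \ref{p:frob}}

We first build a prior on $\Sigma$, which will also serve for the Shapley effects. Let $h\le p/4$ be a positive integer, let $\tau>0$ with $h\tau^2\le1/4$, and let $q:=\lfloor p/(4h)\rfloor$. Then $hq\ge p/8$. Choose the following disjoint sets of indices:
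\begin{itemize}
\item $2q$ sets $A_1,\dots,A_{2q}$ of size $h$;
\item a set $I$, divided into $h$ layers of size $q$;
\item a set $\{i':i\in I\}$ of $hq$ reference indices.
\end{itemize}
The variables outside $I$ are i.i.d.\ $\cN(0,1)$, and we let $W_k:=h^{-1/2}\sum_{j\in A_k}X_j$. Independently for each layer, draw a uniform injection $i\mapsto g_i$ from the layer into $[1:2q]$. Draw also independent fair bits $(\omega_i)_{i\in I}$. With new i.i.d.\ $\cN(0,1)$ variables $\xi_i$, set, for $i\in I$,
$$
X_i:=\xi_i\ \text{ if }\omega_i=0,\qquad X_i:=\tau W_{g_i}+\sqrt{1-\tau^2}\,\xi_i\ \text{ if }\omega_i=1.
$$
In the second case, we say that $i$ is attached to $A_{g_i}$. Given $(g,\omega)$, $X$ is centered Gaussian, and $\Sigma$ is its covariance matrix.

At most $h$ indices are attached to each $A_k$, so $m^*\le2h$. In each block of $\Sigma-I_p$, the entries between $A_k$ and the attached indices equal $\tau/\sqrt h$, and those between two attached indices equal $\tau^2$. So $\Sigma-I_p$ has operator norm at most $\tau\sqrt h+(h-1)\tau^2\le3/4$. If $h=1$, this norm is at most $1/2$ and $\Sigma\in\cS(2,\tau)$.

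\begin{lm}\label{l:bits}
Assume one of the following:
\begin{itemize}
\item[(a)] $2n\tau^2\le\log(q+1)$;
\item[(b)] Condition \ref{c1} holds, $h=1$, $\tau=a\ell$ with a fixed $a<\sqrt2$, and $n$ is large enough.
\end{itemize}
Then, under this prior, every estimator of $\omega$ has at least $p/64$ wrong coordinates with probability at least $1/7$.
\end{lm}

\begin{proof}
Fix $i\in I$ and condition on $(g_j,\omega_j)_{j\ne i}$. Then $\omega_i$ is a fair bit, and $g_i$ is independent of it and uniform on a set $\mathcal K$ of $q+1$ values. Let $x,w_k\in\R^n$ be the observed values of $X_i$ and $W_k$. The likelihood ratio of $\omega_i=1$ against $\omega_i=0$ is
$$
\bar\Lambda:=\frac1{q+1}\sum_{k\in\mathcal K}\Lambda_\tau(x,w_k).
$$
Under $\omega_i=0$ and given $x$, the terms are i.i.d.\ with mean one. Write $\E_0$ for the expectation under $\omega_i=0$.

In case (a), $\E_0(\bar\Lambda-1)^2\le(1-\tau^2)^{-n}/(q+1)\le e^{2n\tau^2}/(q+1)\le1$.

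In case (b), choose $b\in\,]a^2/2,1[$ and split each term according to whether it exceeds $p^b$. The truncated terms have conditional second moment at most $p^b$. Hence
$$
\E_0|\bar\Lambda-1|\le\sqrt{p^b/(q+1)}+2\,\PP_\tau(\Lambda_\tau>p^b).
$$
The first term tends to $0$ because $q+1\ge p/4$. So does the second, by \eqref{e:llr} and Chebyshev's inequality.

In both cases, the total variation distance $\frac12\E_0|\bar\Lambda-1|$ is at most $1/2$. So each bit is wrong with probability at least $1/4$. The fraction of wrong bits lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. Finally, $|I|\ge p/8$.
\end{proof}

We now prove Proposition \ref{p:frob}.

\begin{proof}
(i) Let $\mathcal E$ be the event that $\|S-\Sigma\|_{\max}\le K\ell$ and $B_{t_2}\le B^*$. For $K$ large enough, $\PP(\mathcal E)\to1$. This follows from \eqref{e:ds} with $t=3\sqrt{\log p}$, applied to all pairs, and from the definition of $t_2$.

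On $\mathcal E$, we have $B_{t_2}\le\hB$ and $\hB\in\cP(m)$. If $i$ and $j$ are in different groups of $\hB$, then $|\widehat C_{ij}|\le t_2$, and $t_2\le3\ell$ for large $n$ by \eqref{e:tk}. So $|s_{ij}|\le K\ell$ and $|\sigma_{ij}|\le K\ell$. Thus, on $\mathcal E$,
\begin{equation}\label{e:chain}
\|S_{\hB}-\Sigma_{\hB}\|_{\max}+\|\Sigma_{\hB}-\Sigma\|_{\max}+\|\Sigma-S_{B^*}\|_{\max}\le K\ell.
\end{equation}
Each of these four matrices has at most $m$ nonzero entries per row, which proves (i).

(ii) By \eqref{e:tk}, there is $\varepsilon>0$ such that eventually $\artanh(a\ell)-\artanh t_1\ge\varepsilon\ell$. Lemma \ref{l:tail} gives $\PP_{a\ell}(|r|\le t_1)\le p^{-\varepsilon^2/2+o(1)}$.

Let $J$ be the union of the groups of $B^*$ that are not groups of $\hB$. A group of $B^*$ is a group of $B_{t_1}$, hence of $\hB$, unless a pair leaving it exceeds the threshold $t_1$ or an edge of its spanning tree does not. So, for all $i$,
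\begin{equation}\label{e:J}
\PP(i\in J)\le mp\,\PP_0(|r|>t_1)+m\,\PP_{a\ell}(|r|\le t_1)\le K(\log p)^{-2}.
\end{equation}
The matrix $S_{\hB}-S_{B^*}$ vanishes outside $J\times J$. By \eqref{e:chain}, on $\mathcal E$,
$$
\|S_{\hB}-S_{B^*}\|_F^2\le K\ell^2|J|=O_p\big(p/(n\log p)\big).
$$
The second claim follows from $\V(s_{ij})=(\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2)/N$, which gives $\E\|S_{B^*}-\Sigma\|_F^2\le Kp/n$.

(iii) We may assume $a\ge1$. Use the prior of Lemma \ref{l:bits} (b). For $i\in I$, the off-diagonal part of row $i$ of $\Sigma$ has norm $\tau\omega_i$. Estimate $\omega_i$ by $1$ if the same norm for $\check\Sigma$ exceeds $\tau/2$, and by $0$ otherwise. Each wrong bit contributes at least $\tau^2/4$ to $\|\check\Sigma-\Sigma\|_F^2$. This loss is thus at least $p\ell^2/256$ with probability at least $1/7$ under the prior, hence for some $\Sigma$ in its support.
\end{proof}
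\bigskip

\noindent\textbf{Proof of Proposition \ref{p:thompson}}

\begin{proof}
There are at most $e^{D_k}$ subsets of $[1:p]$ of size at most $k$. Apply \eqref{e:ds} to each of them with $t=\sqrt{2(D_k+x)}$, noting that $\sqrt k+t\le3\sqrt{D_k+x}$. With probability at least $1-2e^{-x}$, we get
$$
d(S_B,\Sigma_B)=\max_{A\in B}d(S_A,\Sigma_A)\le\delta\qquad\text{for all }B\in\cP(k).
$$
By \eqref{e:meet}, $S_{B\wedge B^*}$ and $S_B$ are both within $\delta$ of $\Sigma_B$. So $d(S_{B\wedge B^*},S_B)\le2\delta$ for all $B\in\cP(k)$, that is, $H_k(B^*)\le2\delta$. Taking $B'=B^*$ in the definition of $H_k(B)$ gives $d(S_{B\wedge B^*},\Sigma)\le H_k(B)+\delta$. The triangle inequality concludes.
\end{proof}
\bigskip

\noindent\textbf{Proof of Proposition \ref{p:upper}}

Let $\Gamma=L_\pi L_\pi^T$ be the Cholesky decomposition of $\Gamma$, with $L_\pi$ lower triangular for the ordering $\pi$. Write $X=L_\pi\xi$ with $\xi$ standard Gaussian. The initial segments of $X$ and of $\xi$ generate the same $\sigma$-fields, and $b^TX=\sum_i(L_\pi^Tb)_i\xi_i$. Hence
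\begin{equation}\label{e:chol}
\phi_i(\Gamma,b)=\E_\pi\big[(L_\pi^Tb)_i^2\big].
\end{equation}
Such triangular factorizations are used for computation in \cite{bdb}. The Cholesky factors of $\Gamma_B$ are block-diagonal, so we recover the formula of \cite{groups}:
\begin{equation}\label{e:block}
\big(\phi_i(\Gamma_B,b)\big)_{i\in A}=\phi(\Gamma_A,b_A)\qquad\text{for all }A\in B.
\end{equation}
We also use two elementary inequalities, the second for any norm $|\cdot|$ and nonzero vectors:
\begin{equation}\label{e:norm}
\sum_i|v_i^2-w_i^2|\le\|v-w\|\,\|v+w\|,\qquad\left|\frac v{|v|}-\frac w{|w|}\right|\le2\frac{|v-w|}{|w|}.
\end{equation}

The first lemma controls a perturbation of the output. See \cite[Section 3]{ks} for earlier bounds of this kind.

\begin{lm}\label{l:beta}
For every positive definite $\Gamma$, $\|\eta(\Gamma,\hb)-\eta(\Gamma,\beta)\|_1\le4e^{d(\Gamma,\Sigma)}\Delta$.
\end{lm}

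\begin{proof}
If $\hb=0$, the right-hand side is at least $4$. Otherwise, apply \eqref{e:norm} to the unit vectors $L_\pi^T\hb/\|\hb\|_\Gamma$ and $L_\pi^T\beta/\|\beta\|_\Gamma$, and average over $\pi$. This bounds the left-hand side by $4\|\hb-\beta\|_\Gamma/\|\beta\|_\Gamma$. The norms $\|\cdot\|_\Gamma$ and $\|\cdot\|_\Sigma$ differ by a factor of at most $e^{d(\Gamma,\Sigma)/2}$.
\end{proof}

The second lemma is the reason why no assumption on $\Sigma$ or $\beta$ is needed.

\begin{lm}\label{l:bartlett}
For each $A\subset[1:p]$ of size $k\in[1:N]$, there is a random variable $Z_A\ge0$ such that
$$
\|\phi(S_A,\beta_A)-\phi(\Sigma_A,\beta_A)\|_1\le(2Z_A+Z_A^2)\,\beta_A^T\Sigma_A\beta_A,
$$
with $\E Z_A^2\le2k/N$ and $\E\exp(NZ_A^2/8)\le2e^{k/2}$.
\end{lm}

\begin{proof}
If $\beta_A=0$, take $Z_A=0$. Otherwise, we may assume $\beta_A^T\Sigma_A\beta_A=1$. Fix an ordering $\pi$ of $A$ and number the indices accordingly. Let $L$ be the Cholesky factor of $\Sigma_A$, so that $w:=L^T\beta_A$ is a unit vector.

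By Bartlett's decomposition \cite[Section 7.2]{anderson}, the Cholesky factor of $S_A$ is $LT/\sqrt N$, where $T$ is lower triangular with independent entries, $T_{ii}\sim\chi_{N-i+1}$ and $T_{ji}\sim\cN(0,1)$ for $j>i$. Let $F_\pi:=\|T^Tw-\sqrt Nw\|$. By \eqref{e:norm},
$$
\sum_i\left|\frac{(T^Tw)_i^2}N-w_i^2\right|\le\frac{2F_\pi}{\sqrt N}+\frac{F_\pi^2}N.
$$
By \eqref{e:chol}, the first claim holds with $Z_A^2:=\E_\pi[F_\pi^2]/N$.

Next,
$$
\E(T_{ii}-\sqrt N)^2\le\frac{\E(T_{ii}^2-N)^2}N=\frac{2(N-i+1)+(i-1)^2}N\le k+1,
$$
so that
$$
\E F_\pi^2=\sum_iw_i^2\,\E(T_{ii}-\sqrt N)^2+\sum_i\sum_{j>i}w_j^2\le2k.
$$
Writing each $T_{ii}$ as the norm of a Gaussian vector, we see that $F_\pi$ is distributed as a $1$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, $Q:=(F_\pi-\sqrt{2k})_+$ satisfies $\PP(Q>t)\le e^{-t^2/2}$, whence $\E e^{Q^2/4}\le2$. As $F_\pi^2\le4k+2Q^2$, we get $\E e^{F_\pi^2/8}\le2e^{k/2}$. Jensen's inequality for $\E_\pi$ concludes.
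\end{proof}

Summing over the groups of $B^*$ with \eqref{e:block}, we obtain, for $m^*\le N$,
\begin{equation}\label{e:oracle}
\E\|\phi(S_{B^*},\beta)-\phi(\Sigma,\beta)\|_1\le5\sqrt{m^*/N}\ \beta^T\Sigma\beta.
\end{equation}

We now prove Proposition \ref{p:upper}.

\begin{proof}
The loss is at most $2$. So we may assume $D_{m^*}\le N/648$. Then $k_0$ exists and $m^*\le k_0\le N$.

\underline{Step 1: a bound for all partitions at once.} Let
$$
\Xi:=\max_{1\le|A|\le k_0}\big(Z_A^2-16D_{|A|}/N\big)_+^{1/2}.
$$
By Lemma \ref{l:bartlett}, and since $\binom pk\le e^{D_k}$ and $D_k\ge k$,
$$
\E e^{N\Xi^2/8}\le1+\sum_{k=1}^{k_0}2e^{k/2-D_k}\le1+2\sum_{k\ge1}e^{-k/2}\le5.
$$
Hence $\E\Xi\le4/\sqrt N$. Let $B\in\cP(k_0)$ and $Z:=\max_{A\in B}Z_A\le4\sqrt{D_{m(B)}/N}+\Xi$. By \eqref{e:block} and Lemma \ref{l:bartlett},
$$
\|\phi(S_B,\beta)-\phi(\Sigma_B,\beta)\|_1\le(2Z+Z^2)\|\phi(\Sigma_B,\beta)\|_1.
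$$
Normalizing with \eqref{e:norm}, we get
\begin{equation}\label{e:unif}
\|\eta(S_B,\beta)-\eta(\Sigma_B,\beta)\|_1\le\min(2,4Z+2Z^2)\le6Z\le\pen(B)+6\Xi.
\end{equation}

\underline{Step 2: replacement of $\beta$ by $\hb$.} Apply Proposition \ref{p:thompson} with $k=k_0$ and $x=N/324-D_{k_0}\ge N/648$, so that $\delta=1/2$. From now on we work on the event of that proposition. Then $B^*\in\mathcal F$. Moreover, $d(S_B,\Sigma)\le5/2$ for every $B$ in
$$
\mathcal F':=\mathcal F\cup\{B'\wedge B^*:B'\in\mathcal F\}.
$$
Let $\gamma:=6\Xi+50\Delta$. Since $4e^{5/2}\le50$, Lemma \ref{l:beta} and \eqref{e:unif} give
\begin{equation}\label{e:key}
\|\he(B)-\eta(\Sigma_B,\beta)\|_1\le\pen(B)+\gamma\qquad\text{for all }B\in\mathcal F'.
\end{equation}
This holds pointwise, so no independence between $\hb$ and $S$ is required.

\underline{Step 3: the selection.} Let $B'\in\mathcal F$. By \eqref{e:meet}, the bounds \eqref{e:key} for $B'$ and for $B'\wedge B^*$ have the same centre. Also, $\pen(B'\wedge B^*)\le\pen(B')$. So $\|\he(B^*\wedge B')-\he(B')\|_1\le2\pen(B')+2\gamma$, and therefore
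$$
G(\tilde B)\le G(B^*)\le2\pen(B^*)+2\gamma.
$$
By the definition of $G$,
\begin{align*}
\|\he(\tilde B)-\he(\tilde B\wedge B^*)\|_1&\le G(B^*)+2\pen(\tilde B)-2\pen(B^*),\\
\|\he(\tilde B\wedge B^*)-\he(B^*)\|_1&\le G(\tilde B)+2\pen(B^*)-2\pen(\tilde B).
\end{align*}
Adding these two lines and \eqref{e:key} for $B^*$, we obtain $\|\tilde\eta-\eta\|_1\le5\pen(B^*)+5\gamma$. Taking the complementary event into account,
$$
\E\|\tilde\eta-\eta\|_1\le120\sqrt{D_{m^*}/N}+120/\sqrt N+250\,\E\Delta+4e^{-N/648}.
$$
Since $D_{m^*}\ge1$, the result follows.
\end{proof}
\bigskip

\noindent\textbf{Proof of Proposition \ref{p:minimax}}

\begin{lm}\label{l:shaplow}
Let $\beta=(1,\dots,1)^T$. Under the prior and the assumptions of Lemma \ref{l:bits}, every estimator $\check\eta$ satisfies
$$
\PP\big(\|\check\eta-\eta\|_1\ge\tau\sqrt h/1024\big)\ge1/7.
$$
\end{lm}

\begin{proof}
A variable independent of all the others has $\phi_i=1$. This covers the reference indices, and the $i\in I$ with $\omega_i=0$.

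Let now $i$ be attached to $A_k$, and let $u\subset[1:p]\setminus\{i\}$. Put $v:=\V(X_i|X_u)\ge1-\tau^2$ and $s:=\cov(X_i,Y|X_u)$. Adding $i$ to $u$ increases the explained variance by $s^2/v\ge2s-v$. Let $j$ be the number of indices attached to $A_k$ that belong to $u$, and $j'$ the number of those outside $u\cup\{i\}$. Then
$$
s=v+\tau\cov(W_k,Y-X_i|X_u)=v+\tau(\sqrt h+j'\tau)\V(W_k|X_u).
$$
Given $X_{u\cap A_k}$, the variance of $W_k$ is $\theta:=|A_k\setminus u|/h$. Each of the $j$ attached variables is an independent measurement of $W_k$ with precision $\tau^2/(1-\tau^2)$. Since $j\tau^2\le1/4$ and $\tau^2\le1/4$,
$$
\V(W_k|X_u)=\frac{\theta}{1+\theta j\tau^2/(1-\tau^2)}\ge\frac34\theta.
$$
For $u=\pi_{<i}$, the average of $\theta$ over $\pi$ is $1/2$. As $\tau\le1/2$, we get
$$
\phi_i\ge1-\tau^2+\tfrac34\tau\sqrt h\ge1+\tfrac14\tau\sqrt h.
$$

Since $\V(Y)\le2p$, the difference $\eta_i-\eta_{i'}$ is $0$ if $\omega_i=0$, and at least $b:=\tau\sqrt h/(8p)$ if $\omega_i=1$. Estimate $\omega_i$ by $1$ if $\check\eta_i-\check\eta_{i'}>b/2$, and by $0$ otherwise. A wrong bit implies $|\check\eta_i-\eta_i|+|\check\eta_{i'}-\eta_{i'}|\ge b/2$. Lemma \ref{l:bits} concludes.
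\end{proof}

We now prove Proposition \ref{p:minimax}.

\begin{proof}
The upper bounds follow from Proposition \ref{p:upper}, from \eqref{e:ols} and from $\|\tilde\eta-\eta\|_1\le2$.

\underline{Step 1: the term $D_m$.} Take
$$
h:=\min(\lfloor m/2\rfloor,\lfloor p/4\rfloor)\ge m/8,\qquad\tau^2:=\min\left(\frac1{4h},\frac{\log(q+1)}{2n}\right).
$$
Then $m^*\le m$, the eigenvalues lie in $[1/4,7/4]$, and case (a) of Lemma \ref{l:bits} holds. Since $q+1\ge\max(2,p/(2m))$, we have $\log(ep/m)\le4\log(q+1)$. Hence $h\tau^2\ge\min(1/4,D_m/(64n))$, and Lemma \ref{l:shaplow} gives the lower bound in (i). This bound also holds in (ii): with $\beta_0$ and $\beta$ fixed and $\sigma=0$, the outputs are known functions of the inputs.

\underline{Step 2: the term $\kappa^2p$.} This is Assouad's argument. Let $\kappa>0$, $\mu=0$, $\Sigma=I_p$, $\beta_0=0$, $\sigma^2=\kappa^2p$ and $\theta:=\frac12\min(1,\kappa\sqrt{p/n})$. For independent fair signs $(\omega_j)_{j\le p/2}$, let
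$$
\beta_{2j-1}:=\sqrt{1+\omega_j\theta},\qquad\beta_{2j}:=\sqrt{1-\omega_j\theta},
$$
with $\beta_p:=1$ if $p$ is odd. Then $\beta^T\Sigma\beta=p$ and $\eta_i=\beta_i^2/p$.

Changing one sign moves $\beta$ by at most $2\theta$ in Euclidean norm. The Kullback--Leibler divergence between the two samples is thus at most $2n\theta^2/\sigma^2\le1/2$. By Pinsker's inequality, any estimator of $\omega_j$ is wrong with probability at least $1/4$. If the sign of $\check\eta_{2j-1}-\check\eta_{2j}$ is not $\omega_j$, the error on these two coordinates is at least $2\theta/p$. The risk is therefore at least $\lfloor p/2\rfloor\theta/(2p)\ge\theta/6$. The larger of the two lower bounds has the order stated in (ii).
\end{proof}
\bigskip

\noindent\textbf{Proof of Proposition \ref{p:fast}}

\begin{proof}
(i) By Corollary \ref{c:exact}, $\PP(B_{t_2}=B^*)\to1$. By \eqref{e:oracle} and \eqref{e:norm}, $\|\eta(S_{B^*},\beta)-\eta\|_1=O_p(\sqrt{m^*/n})$. Applying \eqref{e:ds} with $t=2\sqrt{\log p}$ to each group of $B^*$ shows that $\PP(d(S_{B^*},\Sigma)\le1)\to1$. Lemma \ref{l:beta} then allows us to replace $\beta$ by $\hb$.

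(ii) We work on the event $\mathcal E$ from the proof of Proposition \ref{p:frob}, with $n$ large. By \eqref{e:chain}, the matrices $S_{\hB}$, $\Sigma_{\hB}$, $\Sigma$ and $S_{B^*}$ have their spectra in $[\lambda_{\inf}/2,2\lambda_{\sup}]$. In particular, by Lemma \ref{l:beta}, replacing $\beta$ by $\hb$ costs at most $K\Delta$.

For each size up to $m$, the symmetric matrices with spectrum in this interval form a compact convex set, on which the Cholesky factors are smooth. So, by \eqref{e:chol}, two such matrices satisfy
$$
\|\phi(\Gamma,b)-\phi(\Gamma',b)\|_1\le K\|b\|^2\|\Gamma-\Gamma'\|_{\max}.
$$
The matrices $S_{\hB}$ and $\Sigma_{\hB}$ are block-diagonal for $\hB$. The matrices $\Sigma_{\hB}$, $\Sigma$ and $S_{B^*}$ are block-diagonal for $B^*$. We can thus apply this inequality block by block to each of the three differences in \eqref{e:chain}.

The first two differences give $\|\phi(S_{\hB},\beta)-\phi(\Sigma,\beta)\|_1\le K\ell\|\beta\|^2$. Since $\beta^T\Sigma\beta\ge\lambda_{\inf}\|\beta\|^2$, the first claim follows from \eqref{e:norm}.

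For the second claim, the set $J$ of \eqref{e:J} is a union of groups of $B^*$ and also a union of groups of $\hB$. By \eqref{e:block}, $\phi(S_{\hB},\beta)$ and $\phi(S_{B^*},\beta)$ coincide outside $J$. Using the three differences on $J$ only, we get
$$
\|\phi(S_{\hB},\beta)-\phi(S_{B^*},\beta)\|_1\le K\ell\|\beta_J\|^2.
$$
By \eqref{e:J}, $\E\|\beta_J\|^2\le K\|\beta\|^2(\log p)^{-2}$. So the right-hand side is $o_p(n^{-1/2})\,\beta^T\Sigma\beta$. We conclude with \eqref{e:oracle} and \eqref{e:norm}.

(iii) We may assume $a\ge1$. The claim is then Lemma \ref{l:shaplow} in case (b) of Lemma \ref{l:bits}.
\end{proof}

\end{document}
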